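# Exact bankrupt control in asset–liability management with a one-dimensional surplus and two known moments

Claude

*Autonomous unpublished manuscript*

**Keywords:** Asset–liability management; Bankrupt control; Tchebycheff inequality; Worst-case ruin probability; Scale function; Mean–variance formulation

**Abstract.** In this paper, we determine how small the probability of bankruptcy can be kept when the surplus is one-dimensional and only conditional means and variances are known. In continuous time, we give an explicit formula for the minimal worst-case probability of bankruptcy before a finite or infinite goal, together with an optimal strategy. The coefficients may be nonlinear, provided that they are continuous, the variance is positive, and the best ratio of drift to variance is attained, positive and continuous. The formula extends the Dubins–Savage bound to state-dependent coefficients and yields an integral test for survival. In the linear multi-period model, we show that the worst-case bankruptcy probability of every affine strategy is given exactly by a second-order cone program. If bankruptcy ends the investment and its tolerated probability is below an explicit threshold, we also reduce the worst-case mean–variance problem with the true bankrupt constraint, over all strategies, to a deterministic problem with one variable per period.

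## 1. Introduction

An institution that invests against liabilities has to stay solvent, and it seldom knows more about returns than their means and covariances. Roy [1] joined these two facts in a single period by minimizing the Tchebycheff bound on the probability of disaster. After Li and Ng [2] solved the multi-period mean–variance problem, Zhu et al. [3] added a bankrupt control at the intermediate dates. Wei and Ye [4] treated regime switching, and Li and Li [5] introduced an uncontrollable liability. Cui et al. [6], Wu et al. [7] and Li et al. [8] later studied such models by mean-field methods. In this line of work, the probability of bankruptcy is replaced by one Tchebycheff bound for each date. Li and Li [5] noted that the resulting strategy is too conservative. They asked for another way to handle the bankrupt control, and for a continuous-time model.

When the surplus is a diffusion, the minimal probability of bankruptcy is well understood. Pestien and Sudderth [9] showed that one should maximize the ratio of drift to variance, and the value is then given by the classical scale function. Browne [10] and Bäuerle and Bayraktar [11] treated investment and insurance problems of this kind, and Bayraktar and Zhang [12] allowed an ambiguous drift.

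Much less is known from moments alone. Marshall [13] found the sharp bound for a martingale and a constant barrier. Dubins and Savage [14] and Hajek [15] found it when the ratio of drift to variance is bounded below by a constant. Vandenberghe et al. [16] and Zymler et al. [17] used semidefinite programming for a single random vector with two known moments. For dynamical systems, Fochesato et al. [18] computed sufficient supermartingale certificates, Miller et al. [19] gave exact infinite-dimensional programs for known dynamics, and Loureiro and Cunis [20] allowed moment uncertainty in the initial state.

We are not aware of an exact answer when the drift and the variance depend on the surplus, as they do once there is interest or feedback. In this paper, we prove three results.

1. In continuous time, under assumption (H) of Section 2, we find the minimal worst-case probability of bankruptcy over all strategies (Theorem 3.1). It is a distribution-free counterpart of the scale function, built from the sublevel sets of one explicit function. The single jump to bankruptcy that is extremal in [15] is in general no longer the worst case.
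2. In the linear multi-period model, we find the exact worst-case probability of bankruptcy of every affine strategy, for arbitrary time-dependent conditional moments (Theorem 4.1).
3. For tolerances below an explicit threshold, we reduce the worst-case mean–variance problem with absorbing bankruptcy and the true bankrupt constraint to a deterministic problem, and show that affine strategies suffice (Theorem 5.1). This result also holds when the returns are required to be independent.

All three results need a one-dimensional state. They cover the dynamics of [5] with zero disaster levels when the surplus and the known moments are measured relative to the liability. They do not cover the version in which only nominal moments are known, because its state is two-dimensional.

Several tools are borrowed. Bounding an expectation by tangent parabolas is classical in moment problems, and nested families of chords occur in the Bellman function method of Ivanisvili et al. [21]. Lemma B.1 is the projection property of Popescu [22]. Lemma B.2 is related to the rank-one decompositions of Sturm and Zhang [23]. The market of Lemma C.1 is a discrete form of the big jump construction in [15].

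The paper is arranged as follows. Section 2 sets up the models. Section 3 solves the continuous-time problem. Section 4 gives the exact bankrupt control in the multi-period model, and Section 5 treats the mean–variance model. Section 6 contains numerical examples and Section 7 concludes. The proofs are in the appendices.

## 2. Problem formulation

We begin with the multi-period model. An investor has a surplus $s_0>0$ and a horizon of $T$ periods. Between times $t$ and $t+1$, let $a_t$ be the return of a benchmark asset, $r_t\in\mathbb R^n$ the excess returns of the other assets, and $c_t$ the net liability payment. Put
$$X_t(s,u)=a_ts+r_t'u-c_t .$$
Bankruptcy ends the investment, so that
$$s_{t+1}=\begin{cases}\max\{X_t(s_t,u_t),0\},& s_t>0,\\ 0,& s_t=0.\end{cases}\tag{1}$$
The time of bankruptcy is $\tau=\min\{t:s_t=0\}$. A strategy makes $u_t\in\mathbb R^n$ a Borel function of $R_0,\dots,R_{t-1}$, where $R_t=(a_t,r_t',c_t)'$.

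Only the mean and the covariance matrix $\Sigma_t$ of each $R_t$ are given. Let $\mathcal P_c$ be the set of laws under which these are the conditional moments of $R_t$ given the past. Let $\mathcal P_i\subset\mathcal P_c$ consist of the laws under which the $R_t$ are independent. We call such laws *markets*.

The model includes random cash-flow liabilities. It includes the wealth dynamics of [3], with $s_t$ the excess of wealth over the disaster level. The dynamics of [5] are $x_{t+1}=r^0_tx_t+r^1_tu_t$ and $l_{t+1}=q_tl_t$. For a positive liability they give (1) up to bankruptcy, with holdings $u_t/l_t$ and
$$s_t=(x_t-l_t)/l_t,\qquad a_t=r_t^0/q_t,\qquad r_t=r_t^1/q_t,\qquad c_t=1-a_t .\tag{2}$$

For $\mathcal P=\mathcal P_i$ or $\mathcal P_c$ and $\omega>0$, the mean–variance model with exact bankrupt control, $(\mathrm{EMV})$, is
$$\begin{cases}\max\limits_u & \inf\limits_{\mathrm P\in\mathcal P}\ \{\mathrm E[s_T]-\omega\mathrm{Var}(s_T)\}\\ \text{subject to} & \sup\limits_{\mathrm P\in\mathcal P}\mathrm P(\tau\le t)\le\alpha_t\quad(t=1,\dots,T),\ \text{and (1)}.\end{cases}$$
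The objective is taken to be $-\infty$ in a market with $\mathrm E[s_T^2]=\infty$.

We turn to continuous time. Fix a goal $B\in(0,\infty]$ and a closed set $U\subset\mathbb R^n$ of portfolios. At surplus $s$, the portfolio $u$ gives a drift $\mu(s,u)$ and a variance rate $\sigma^2(s,u)$. For $s$ in the closure of $(0,B)$ we assume the following.

**(H)** The functions $\mu$ and $\sigma^2$ are continuous, and $\sigma^2>0$. The maximum
$$\frac1{\kappa(s)}=\max_{u\in U}\frac{\mu(s,u)}{\sigma^2(s,u)}$$
is positive, continuous in $s$, and attained by a locally bounded Borel function $u^*(s)$.

Let $N_b$ be the exit time of the surplus $S$ from $(0,b)$. A strategy is a $U$-valued predictable functional of the path of $S$ that is bounded up to $N_b$ for each finite $b\le B$. A *market* for it is a filtered probability space with a càdlàg adapted process $S$, $S_0=s$, such that for each such $b$
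$$M_t=S_{t\wedge N_b}-s-\int_0^{t\wedge N_b}\mu(S_{h-},u_h)\,dh$$
is a martingale with finite second moments and $\langle M\rangle_t=\int_0^{t\wedge N_b}\sigma^2(S_{h-},u_h)\,dh$. Nothing else is assumed about the noise. In particular it may jump.

Bankruptcy is the event that $N_b<\infty$ and $S_{N_b}\le0$ for some finite $b\le B$. If $B=\infty$, explosion to $+\infty$ is allowed and counts as survival. The problem is to find
$$\Psi_B(s)=\inf_{\text{strategies}}\ \sup_{\text{markets}}\ \mathrm P(\text{bankruptcy})\qquad(0<s<B).$$

## 3. Solving the continuous-time problem

Define
$$v(s)=s+\tfrac12\kappa(s)\quad(0\le s\le B),\qquad v(s)=s\quad(s>B).$$
For $\lambda>v(s)$, let $I(s,\lambda)$ be the connected component of $\{x\ge0:v(x)<\lambda\}$ that contains $s$. It is a bounded interval. Denote its midpoint by $\bar z(s,\lambda)$.

**Theorem 3.1.** *Assume* (H). *The limit*
$$k(s)=\lim_{\Lambda\to\infty}\frac1{\Lambda^2}\exp\left(\int_{v(s)}^{\Lambda}\frac{d\lambda}{\lambda-\bar z(s,\lambda)}\right)\tag{3}$$
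*exists, and*
$$\Psi_B(s)=1-\int_0^s\kappa(x)k(x)\,dx\qquad(0<s<B).\tag{4}$$
*The feedback strategy $u_t=u^*(S_{t-})$ is optimal.*

**Proof.** See Appendix A. □

**Remark 3.1.** The optimal strategy is the one found in [9] for diffusions, so it remains optimal when only two moments are known. The value is very different. For constant $\kappa$ and $B=\infty$, a diffusion goes bankrupt with probability $e^{-2s/\kappa}$, whereas (4) gives the bound $\kappa/(\kappa+s)$ of [14,15]. When $U$ is a single point, (4) is a sharp first-passage inequality for processes with a prescribed positive drift and variance rate.

Let $v^*(s)=\max_{[0,s]}v$.

**Corollary 3.1.** *Assume* (H).

(i) *Let $B=\infty$. If*
$$\int_1^\infty\Big(\frac1x-\frac1{v^*(x)}\Big)dx<\infty,$$
*then $\Psi_\infty(s)<1$ for all $s>0$. Otherwise $\Psi_\infty\equiv1$.*

(ii) *For finite $B$,*
$$1-\Psi_B(s)\le\frac{B(B+\kappa(B))}{v(B)^2}\exp\left(-\int_s^B\frac{\kappa(x)\,dx}{x(x+\kappa(x))}\right),\tag{5}$$
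*with equality if and only if $v=v^*$ on $[s,B]$. If $B=\infty$ and $v=v^*$ on $[s,\infty)$, equality holds with the first factor replaced by $1$.*

**Remark 3.2.** The continuous-time form of (2) has $\mu=(1+s)\mu_0(u)$ and $\sigma^2=(1+s)^2\sigma_0^2(u)$, where $u$ now denotes portfolio weights. Under (H), $\kappa(s)=(1+s)/\gamma$ with $\gamma=\max\mu_0/\sigma_0^2$. With Brownian returns and $\gamma>1/2$, the minimal probability of bankruptcy is $(1+s)^{1-2\gamma}$. By (i), however, $\Psi_\infty\equiv1$ for every $\gamma$. In this model, two moments cannot guarantee any chance of perpetual solvency. For a finite funding goal, (5) gives the exact guarantee.

Next we take the standard model with an interest rate $r\ge0$, a Sharpe ratio $\theta>0$, a net payment rate $c\in\mathbb R$ and an unhedgeable liability volatility $\beta>0$:
$$\mu=rs-c+\theta u,\qquad \sigma^2=u^2+\beta^2,\qquad U=\mathbb R,\qquad B=\infty.\tag{6}$$

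**Corollary 3.2.** *In model* (6),
$$\kappa(s)=\frac2{\theta^2}\left(\sqrt{(rs-c)^2+\theta^2\beta^2}-(rs-c)\right),\qquad u^*(s)=\frac{\theta\kappa(s)}2 .$$
*Put $s_1=0$ if $\theta^2\ge r\big(1+c/\sqrt{c^2+\theta^2\beta^2}\big)$. Otherwise let $s_1$ be the unique positive root of $v(s_1)=v(0)$. Then*
$$1-\Psi_\infty(s)=\begin{cases}\exp\left(-\displaystyle\int_s^\infty\frac{\kappa(x)\,dx}{x(x+\kappa(x))}\right),& s\ge s_1,\\[3mm] (1-\Psi_\infty(s_1))\,\dfrac{\int_0^sf(x)\,dx}{\int_0^{s_1}f(x)\,dx},& s<s_1,\end{cases}$$
*where $f(x)=\kappa(x)\,(rv(x)-c)^{\theta^2/r-2}$.*

Both corollaries are proved at the end of Appendix A.

## 4. The exact bankrupt control in the multi-period model

A strategy is *affine* if each $u_t$ is an affine function of $s_t$, as the strategies of [2,3] are. In that case $X_t(s,u_t(s))=A_ts+D_t$, where $A_t$ and $D_t$ are linear in $R_t$. Define the linear maps
$$L_t(w,m,n)=\big(w,\ \ \mathrm E[A_t]m+\mathrm E[D_t]w,\ \ \mathrm E[A_t^2]n+2\mathrm E[A_tD_t]m+\mathrm E[D_t^2]w\big)$$
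and the cones
$$\mathcal K=\{(w,m,n):w\ge0,\ n\ge0,\ m^2\le wn\},\qquad\mathcal K^-=\mathcal K\cap\{m\le0\}.$$

**Theorem 4.1.** *For every affine strategy, $\sup_{\mathrm P\in\mathcal P_c}\mathrm P(\tau\le T)$ equals the value of the second-order cone program*
$$\begin{cases}\max & 1-w_T\\ \text{subject to}&\zeta_0=(1,s_0,s_0^2),\quad \zeta_t=(w_t,m_t,n_t)\in\mathcal K\quad(t=1,\dots,T),\\ & L_t\zeta_t-\zeta_{t+1}\in\mathcal K^-\quad(t=0,\dots,T-1).\end{cases}\tag{7}$$

**Proof.** See Appendix B. □

**Remark 4.1.** Program (7) imposes the moment conditions only on average over the surviving paths, while a market has to meet them on every path. The theorem says that nothing is lost by this relaxation. Hence, for an affine strategy, bounding (7) is the least conservative control of $\mathrm P(\tau\le T)$ that is valid on $\mathcal P_c$. On $\mathcal P_i$ the value of (7) is an upper bound.

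## 5. Solving the mean–variance model

In this section we assume that $\mathrm E[r_tr_t']$ is positive definite and $\mathrm E[r_t]\ne0$. Put
$$\chi_t=\mathrm E[r_t]'\,\mathrm E[r_tr_t']^{-1}\mathrm E[r_t],\qquad \pi_t(s,\gamma)=\mathrm E[r_tr_t']^{-1}\,\mathrm E[r_t(\gamma-a_ts+c_t)].$$
The portfolio $\pi_t(s,\gamma)$ minimizes $\mathrm E[(X_t(s,u)-\gamma)^2]$. Let $e_t(s)$ and $n_t(s)$ be the mean and the second moment of $X_t(s,\pi_t(s,0))$. This variable is orthogonal to $r_t$ in $L^2$. Therefore $X_t(s,\pi_t(s,\gamma))$ has mean $e_t(s)+\chi_t\gamma$ and second moment $n_t(s)+\chi_t\gamma^2$.

For $y>0$, let $\gamma_t(s,y)$ be the larger root of
$$n_t(s)+\chi_t\gamma^2=y\,(e_t(s)+\chi_t\gamma)\tag{8}$$
when the roots are real. In that case put $p_t(s,y)=(e_t(s)+\chi_t\gamma_t(s,y))/y$. Since $\gamma_t\ge y/2$, Eq. (8) and the Cauchy–Schwarz inequality give $0<p_t\le1$.

With $y_0=s_0$, we introduce the deterministic auxiliary problem $(\mathrm A)$:
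$$\begin{cases}\max\limits_{y_1,\dots,y_T>0}& J(y)=w_Ty_T-\omega\,w_T(1-w_T)\,y_T^2\\ \text{subject to}& w_t:=\prod_{j<t}p_j(y_j,y_{j+1})\ \text{is defined and}\ w_t\ge1-\alpha_t\quad(t=1,\dots,T).\end{cases}$$
Finally, let
$$\kappa_t=\frac2{\chi_t}\left(\sqrt{e_t(0)^2+\chi_tn_t(0)}-e_t(0)\right),\qquad\beta_t^2=\inf_{s>0,\,u}\mathrm{Var}(X_t(s,u)).$$

**Theorem 5.1.** *Let $0<\alpha_t\le\alpha\le1/2$ for all $t$, and let $\mathcal P$ be $\mathcal P_i$ or $\mathcal P_c$.*

(i) *For every feasible strategy of $(\mathrm{EMV})$ there is a feasible $y$ of $(\mathrm A)$ whose objective value is at least as large.*

(ii) *Let $y$ be feasible for $(\mathrm A)$, with $y_{t+1}\ge\kappa_t$ for $1\le t\le T-1$. Then the affine strategy*
$$u_t(s)=\pi_t\Big(s,\ \frac{\kappa_t}2+\frac s{y_t}\Big(\gamma_t(y_t,y_{t+1})-\frac{\kappa_t}2\Big)\Big)\tag{9}$$
*has objective value $J(y)$, and $\sup_{\mathcal P}\mathrm P(\tau\le t)=1-w_t$ for every $t$.*

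(iii) *Suppose that*
$$\alpha(1-\alpha)\,\kappa_t^2\le\beta_t^2\qquad(1\le t\le T-1).\tag{10}$$
*Then* (ii) *applies to every feasible $y$. The two problems have the same value, and each optimal $y$ gives through* (9) *a strategy that is optimal among all strategies.*

**Proof.** See Appendix C. □

**Remark 5.1.** Condition (10) holds for all small $\alpha$ when some risk cannot be hedged, that is, when every $\beta_t>0$. In (2) it is enough that the covariance matrix of $(a_t,r_t)$ be nonsingular. For stationary data the threshold does not depend on $T$, $s_0$ or $\omega$.

## 6. Numerical examples

*(1) Continuous time.* In (6), take $r=0.02$, $\theta=\beta=0.2$ and $c=0$. Then $v(s)=(s+\sqrt{s^2+4})/2$, and Corollary 3.2 gives $\Psi_\infty(s)=v(s)^{-2}$. The least capital that guarantees a probability of bankruptcy of at most $25\%$, $4\%$ or $1\%$ is $1.5$, $4.8$ or $9.9$, respectively.

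*(2) The cost of the Tchebycheff control.* Let $s_0=10$ and $A_t=1$, and let $D_t$ have mean $1$ and variance $1$. Adding the Tchebycheff bounds over the dates gives $\sum_{t\le T}t/(10+t)^2$. By Lemmas C.1 and C.2, the exact worst case is $1-\prod_{t<T}(1+m_t^{-2})^{-1}$, where $m_0=11$ and $m_{t+1}=m_t+1+1/m_t$. Table 1 compares the two.

**Table 1.** Guaranteed probability of bankruptcy by time $T$.

| $T$ | 1 | 4 | 10 | $\infty$ |
|---|---|---|---|---|
| Sum of Tchebycheff bounds | 0.0083 | 0.0603 | 0.2048 | $\infty$ |
| Exact worst case | 0.0082 | 0.0254 | 0.0438 | below 0.1 |

*(3) A single jump need not be the worst case.* Let $s_0=1$, $T=2$ and $A_t=1$, and let $D_t$ have mean $0$ and variance $1$. The market of Lemma C.1 causes bankruptcy with probability $3/5$. But $\zeta_1=(1,1,2)$ and $\zeta_2=(1/3,1,3)$ are feasible for (7), so the worst case in $\mathcal P_c$ is at least $2/3$.

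*(4) The size of the threshold.* Let $a_t$ be riskless, and let $c_t$ have mean zero, positive variance and no correlation with $r_t$. If $\theta$ is the Sharpe ratio per period, (10) becomes $\alpha\le\frac12(1-(1+\theta^2)^{-1/2})$. For $\theta=0.4$ it admits every tolerance up to $3.5\%$, whatever the horizon and the size of the liability risk.

## 7. Conclusion

This paper replaces the Tchebycheff control by the exact worst-case probability of bankruptcy for a one-dimensional surplus. In continuous time, under (H), its minimum over all strategies is given by (4). In the multi-period model, its value for an affine strategy is given by (7). Under (10), the constrained mean–variance problem reduces to the deterministic problem $(\mathrm A)$.

Two cases remain open. When (10) fails, the value of $(\mathrm A)$ is an upper bound, and we have shown it to be attained only if an optimal $y$ meets the condition in Theorem 5.1(ii). We also have no exact result for a two-dimensional state, such as the model of [5] with nominal moments.

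## Appendix A. The proof of Theorem 3.1

In Steps 1–4 the goal $B$ is finite and $\Lambda=\max_{[0,B]}v>B$. For $\lambda>\Lambda$ we have $I(s,\lambda)=[0,\lambda)$, so the limit in (3) equals the expression at this $\Lambda$. Put $W(s)=\int_0^s\kappa(x)k(x)\,dx$ and
$$G(z)=0\ \ (z\le0),\qquad G(z)=W(z)\ \ (0<z<B),\qquad G(z)=1\ \ (z\ge B).$$

**Step 1. Tangent parabolas below $G$.** Let $s\in[0,B]$, and let $z_-\le z_+$ be the endpoints of $I(s,\nu)$. Since $z_-\le s$ and $z_+\le\nu$, we have $\nu-\bar z\ge\kappa(s)/4$. For $v(s)\le\lambda\le\Lambda$ and $v(s)<\nu\le\Lambda$ define
$$K(s,\lambda)=\frac1{\Lambda^2}\exp\int_\lambda^\Lambda\frac{d\nu}{\nu-\bar z(s,\nu)},\qquad g(s,\nu;z)=\frac{K(s,\nu)}{\nu-\bar z}\,(z-z_-)(z-z_+),$$
$$Q(s,\lambda;z)=1-\Big(1-\frac z\Lambda\Big)^2-\int_\lambda^\Lambda g(s,\nu;z)\,d\nu .$$
The factor $K/(\nu-\bar z)$ is bounded by a constant $C$. We claim that
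$$Q(s,\lambda;z)=1-\int_\lambda^\Lambda g(s,\nu;\nu)\,d\nu-K(s,\lambda)(z-\lambda)^2 .$$
Both sides are absolutely continuous in $\lambda$ and agree at $\Lambda$. Their derivatives agree almost everywhere, because $\partial_\lambda K=-K/(\lambda-\bar z)$ and
$$(z-z_-)(z-z_+)=(z-\lambda)^2+2(\lambda-\bar z)(z-\lambda)+(\lambda-z_-)(\lambda-z_+).$$
This proves the claim. Writing $Q_s(z)=Q(s,v(s);z)$, we get
$$Q_s(z)=H(s)-k(s)(z-v(s))^2,\qquad H(s)=1-\int_{v(s)}^\Lambda g(s,\nu;\nu)\,d\nu\le1 .\tag{A.1}$$

Take $s,z\in[0,B]$, and let $\lambda^*$ be the maximum of $v$ between them. For $\nu>\lambda^*$ we have $I(s,\nu)=I(z,\nu)$, so $Q(s,\lambda^*;\cdot)=Q(z,\lambda^*;\cdot)$. For $v(s)<\nu<\lambda^*$ the point $z$ lies outside $I(s,\nu)$, so $g(s,\nu;z)\ge0$. It always lies in $I(z,\nu)$, so $g(z,\nu;z)\le0$. Hence
$$Q_z(z)-Q_s(z)=\int_{v(s)}^{\lambda^*}|g(s,\nu;z)|\,d\nu+\int_{v(z)}^{\lambda^*}|g(z,\nu;z)|\,d\nu\ \ge0 .\tag{A.2}$$
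The same comparison shows that the coefficients of $Q_s$ and $Q_z$ differ by $O(2\lambda^*-v(s)-v(z))$. They are therefore continuous on $[0,B]$.

Let $F(s)=Q_s(s)$. By (A.2),
$$Q_s(z)-Q_s(s)\le F(z)-F(s)\le Q_z(z)-Q_z(s).$$
Thus $F'(s)=Q_s'(s)=\kappa(s)k(s)$. Also $F(0)=0$, because $g(0,\nu;0)=0$. So $F=W$ and
$$Q_s(z)=W(s)+k(s)\big[\kappa(s)(z-s)-(z-s)^2\big].\tag{A.3}$$
By (A.1), $W<1$ on $[0,B]$. Moreover,
$$Q_s\le G\quad\text{on }\mathbb R .\tag{A.4}$$
On $[0,B)$ this is (A.2), and on $[B,\infty)$ it follows from (A.1). On $(-\infty,0]$ the function $Q_s$ is increasing, and $Q_s(0)\le0$.

**Step 2. The guarantee of $u^*$.** Take any market for $u^*$ and stop $S$ at $N=N_B$. Extend $k$ and $\kappa$ to bounded continuous functions on $\mathbb R$. Apply (A.3) and (A.4) to each increment of $S$ along a partition of $[0,t]$, and sum. As the mesh tends to zero, the Riemann sums converge in probability (Protter [24], Theorems II.21 and II.30), which gives
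$$G(S_{t\wedge N})-W(s)\ge\int_0^{t\wedge N}(k\kappa)(S_{h-})\,dS_h-\int_0^{t\wedge N}k(S_{h-})\,d[S]_h .$$
The integrands are bounded, and $[S]=[M]$ has compensator $\langle M\rangle$. So the right side has expectation $\mathrm E\int_0^{t\wedge N}k\,(\kappa\mu-\sigma^2)\,dh=0$. Since $G\le1$ and $G$ vanishes at bankruptcy, letting $t\to\infty$ gives $\mathrm P(\text{bankruptcy})\le1-W(s)$.

**Step 3. The parabolas cannot be improved.** We show that for each $s\in[0,B]$ and $\varepsilon>0$ there is $z\in[0,\Lambda]$, $z\ne s$, with
$$G(z)-Q_s(z)<\varepsilon(z-s)^2 .\tag{A.5}$$
Let $I_0=\bigcap_{\nu>v(s)}I(s,\nu)$. This is the component of $\{v\le v(s)\}$ that contains $s$. There are three cases.

(a) Suppose that $B\in I_0$. Then $z_+=\nu$ for all $\nu>v(s)$, so $H(s)=1$. The point $z=v(s)\ge v(B)>B$ satisfies $Q_s(z)=1=G(z)$.

(b) Suppose that $B\notin I_0$ and $I_0\ne\{s\}$. Then $I_0$ is a closed interval in $[0,B)$. Choose an endpoint $z\neq s$, so that $\lambda^*=v(s)$. Either $v(z)=v(s)$ or $z=0$. In both cases the two integrals in (A.2) vanish.

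(c) Suppose that $I_0=\{s\}$ with $s<B$. Then $I(s,\lambda)$ shrinks to $s$ as $\lambda\downarrow v(s)$. Let $z$ be an endpoint of $I(s,\lambda)$ farthest from $s$. For $\lambda$ near $v(s)$ we have $z\in(0,B)$, $z\ne s$ and $v(z)=\lambda=\lambda^*$. For $\nu<\lambda$, both endpoints of $I(s,\nu)$ are within $2|z-s|$ of $z$. So (A.2) is at most $4C(\lambda-v(s))(z-s)^2$, and (A.5) holds for $\lambda$ close enough to $v(s)$.

For a fixed $z$, inequality (A.5) persists in a neighbourhood of $s$. At $s=B$ we use case (a), where $z-s=\kappa(B)/2$. By compactness, there are $\eta>0$ and a Borel function $d$ on $[0,B]$ such that $z=s+d(s)\in[0,\Lambda]$ satisfies (A.5), and
$$|d(s)|\ge\eta\ \text{ for all }s,\qquad 0<d(s)\le\kappa(s)\ \text{ for }s\ge B-\eta .\tag{A.6}$$

**Step 4. A nearly worst market for any strategy.** Fix a strategy and $\varepsilon>0$. Up to time $N$, the coefficients $\mu,\sigma^2$ are bounded and $\sigma^2$ is bounded away from zero. Take $0<\delta<\eta/2$ with $\delta|\mu|\le\sigma^2$. At the current state and portfolio, put $d=d(S_{t-})$. Put $j=\delta$ if $\mu>\sigma^2/d$, and $j=-\delta$ otherwise. Let $S$ be constant between jumps, and let it jump by $d$ and by $j$ at the rates
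$$\rho_1=\frac{\sigma^2-\mu j}{d(d-j)},\qquad\rho_2=\frac{\mu d-\sigma^2}{j(d-j)} .$$
These rates are nonnegative and bounded. Between jumps they are functions of time and of the earlier jumps, so the process can be constructed one jump at a time. It is a market, because
$$\rho_1d+\rho_2j=\mu,\qquad\rho_1d^2+\rho_2j^2=\sigma^2 .$$
For $s\ge B-\eta$, (A.6) gives $\mu\le\sigma^2/\kappa\le\sigma^2/d$, so $j=-\delta$. Hence a jump of size $j$ never reaches $B$.

Let $\tilde G=G$ on $[0,\infty)$ and $\tilde G(z)=W'(0)z$ for $z<0$. Its derivative is uniformly continuous on $(-\infty,B)$. So $\tilde G(s+j)-Q_s(s+j)=o(\delta)$ uniformly in $s$, while $\rho_2=O(1/\delta)$. Let $\Delta_1,\Delta_2$ be the changes of $\tilde G(S)$ at the two jumps. By (A.3), (A.5) and $\kappa\mu\le\sigma^2$, for small $\delta$ we have
$$\rho_1\Delta_1+\rho_2\Delta_2\le k(\kappa\mu-\sigma^2)+\varepsilon\rho_1d^2+o(1)\le2\varepsilon\sigma^2 .$$
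Put $c_0=\min\{\min_{[0,B]}W',\,(1-W(B))/\Lambda\}>0$. This number does not depend on $\varepsilon$ or $\delta$. Each jump changes $\tilde G$ by at least $c_0$ times its length, so
$$\rho_1\Delta_1^2+\rho_2\Delta_2^2\ge c_0^2\sigma^2 .$$

Let $\varphi(w)=w-5\varepsilon w^2/c_0^2$. If $\varepsilon\le c_0^2/10$, then $0\le\varphi'\le2$ on $[-1,1]$, and this interval contains the values of $\tilde G(S)$ for small $\delta$. Before time $N$, the bounded process $\varphi(\tilde G(S))$ therefore has drift at most $4\varepsilon\sigma^2-5\varepsilon\sigma^2=-\varepsilon\sigma^2$. It follows that $\mathrm E[N]<\infty$ and $\mathrm E[\varphi(\tilde G(S_N))]\le W(s)$. At bankruptcy $S_N\ge-\delta$, so
$$(1-5\varepsilon/c_0^2)\,\mathrm P(S_N\ge B)\le W(s)+O(\delta).$$
Let $\delta\to0$ and then $\varepsilon\to0$. The worst-case probability of bankruptcy is thus at least $1-W(s)$. Together with Step 2, this proves the theorem for finite $B$.

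**Step 5. The infinite goal.** Let $B=\infty$ and $x\le s$. For $\lambda>v^*(s)$ the interval $I(x,\lambda)$ starts at $0$, so $1/(\lambda-\bar z)\le2/\lambda$. The expression in (3) is therefore nonincreasing in $\Lambda>v^*(s)$, and the limit exists.

Consider a finite goal $b>v^*(s)$. The maximum $v^*(b)$ is attained in $(s,b]$. So for $\lambda\le v^*(b)$, the interval $I(x,\lambda)$ is the same for the goals $b$ and $\infty$. Hence the function $k$ of the goal $b$ equals, on $[0,s]$, the expression in (3) at $\Lambda=v^*(b)$. By dominated convergence, $\Psi_b(s)$ tends to the right side of (4) as $b\to\infty$.

Bankruptcy is the increasing union of the events of bankruptcy before $b$. By Step 2, $u^*$ guarantees $\lim_b\Psi_b(s)$. Conversely, the market of Step 4 can be continued after $N_b$ by jumps $\pm\delta$, now with $\delta=\sigma^2/(1+|\mu|)$, at the rates $(\sigma^2\pm\mu\delta)/(2\delta^2)$. These are nonnegative, and bounded up to each later exit time. Hence $\Psi_\infty\ge\Psi_b$ for every $b$, and the theorem is proved.

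**Proof of Corollary 3.1.** (i) For $\lambda>v^*(s)$ we have $I(s,\lambda)=[0,z_+)$, and
$$\frac{\lambda-z_+}{\lambda^2}\le\frac2\lambda-\frac1{\lambda-\bar z}\le\frac{2(\lambda-z_+)}{\lambda^2}.$$
So $k(s)>0$ if and only if $\int^\infty(\lambda-z_+)\lambda^{-2}d\lambda<\infty$. Here $\lambda-z_+$ is the length of $\{x:x<\lambda\le v^*(x)\}$, and Fubini's theorem gives the test.

(ii) Let $B$ be finite and $0<x\le B$. By (A.2) with $z=0$, we have $Q_x(0)\le0$, with equality exactly when $v(x)=v^*(x)$. By (A.3), this inequality reads $W(x)\le k(x)\,x\,(x+\kappa(x))$, that is,
$$\frac{W'(x)}{W(x)}\ge\frac{\kappa(x)}{x(x+\kappa(x))}.$$
Since $H(B)=1$, at $x=B$ it also reads $k(B)\ge v(B)^{-2}$. Therefore
$$W(B)=1-\tfrac14k(B)\kappa(B)^2\le B(B+\kappa(B))/v(B)^2,$$
with equality exactly when $v(B)=v^*(B)$. Integration gives (5) and its equality case.

Now let $B\to\infty$. If the integral in (5) diverges, both sides tend to $0$. If it converges, then $\kappa(B)/B\to0$ along a sequence, and the first factor tends to $1$ along that sequence. □

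**Proof of Corollary 3.2.** The number $\kappa$ is the positive root of $\min_u(\sigma^2-\kappa\mu)=0$, that is, of
$$\beta^2-\kappa(rs-c)-\tfrac14\theta^2\kappa^2=0 .\tag{A.7}$$
This gives $\kappa$, $u^*$ and (H). The function $v$ is convex and tends to infinity, and the stated condition on $\theta^2$ is $v'(0)\ge0$. So $v=v^*$ on $[s_1,\infty)$, where Corollary 3.1(ii) applies.

If $s_1>0$, then $\theta^2<2r$. By (A.7), whenever $v(z)=\lambda$, the positive number $h=\lambda-z$ solves
$$(2r-\theta^2)h^2-2(r\lambda-c)h+\beta^2=0 .$$
In particular $r\lambda>c$. For $0<x<s_1$ and $v(x)<\lambda<v(0)$, the two endpoints of $I(x,\lambda)$ give the two roots. Hence $\lambda-\bar z=(r\lambda-c)/(2r-\theta^2)$. For $\lambda>v(0)$ the interval is the same for all such $x$. By (3), $k(x)$ is proportional to $(rv(x)-c)^{\theta^2/r-2}$ on $[0,s_1]$. □

## Appendix B. The proof of Theorem 4.1

In any market, put $\zeta_t=\mathrm E[(1,s_t,s_t^2);\tau>t]\in\mathcal K$. With $X=A_ts_t+D_t$, conditioning on the past gives
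$$L_t\zeta_t-\zeta_{t+1}=\mathrm E[(1,X,X^2);\tau=t+1]\in\mathcal K^- .$$
So $\mathrm P(\tau\le T)$ is at most the value of (7). That value is attained, since the feasible set is compact. For the converse we need two lemmas.

**Lemma B.1** (Popescu [22]). *Let $g'R_t$ have mean $m$ and variance $\sigma^2$. Every law with these two moments is the law of $g'R_t$ under some law of $R_t$ with the given mean and covariance.*

**Proof.** The case $\sigma=0$ is trivial. Otherwise let $Z$ have the required law, and let $\xi$ be an independent centred vector with covariance $\Sigma_t-\Sigma_tgg'\Sigma_t/\sigma^2$. Then $g'\xi=0$, and we take
$$R_t=\mathrm E[R_t]+\Sigma_tg\,(Z-m)/\sigma^2+\xi .\tag{B.1}$$
□

For $f:\mathbb R\to[0,1]$ and $\zeta=(w,m,n)\in\mathcal K$ with $w>0$, let $\Phi_f(\zeta)$ be the infimum of $\int f\,d\nu$ over the finitely supported positive measures $\nu$ whose moments of order $0,1,2$ are $\zeta$. Put $\Phi_f(\zeta)=0$ if $w=0$. Then
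$$\Phi_f(\zeta+\zeta')\le\Phi_f(\zeta)+\Phi_f(\zeta').\tag{B.2}$$
This is clear if both masses are positive or both are zero. Otherwise, say $w>0$ and $\zeta'=(0,0,n')$. Replace $\nu$ by $(1-\varepsilon)\nu+\varepsilon\nu'$, where $\nu'$ has moments $\zeta+\zeta'/\varepsilon$, and let $\varepsilon\to0$.

Define backward in time
$$C_T\equiv1,\qquad V_t(s)=C_t(s)\mathbf 1_{\{s>0\}},\qquad C_t(s)=\Phi_{V_{t+1}}\big(L_t(1,s,s^2)\big).$$

**Lemma B.2.** *For all $\zeta\in\mathcal K$, $\ \Phi_{C_t}(\zeta)\le\Phi_{V_{t+1}}(L_t\zeta)$.*

**Proof.** We may assume that $w=1$. If $\mathrm E[A_t^2]=0$, then $C_t$ is constant and equal to the right side. So let $\mathrm E[A_t^2]>0$. We regard $L=L_t$ as an affine map of the $(m,n)$-plane. It maps $\mathcal D=\{n\ge m^2\}$ into itself.

Let $\nu$ be a finitely supported law with moments $L\zeta$. By passing to a basic solution of a linear program with three equations, we may assume that $\nu$ has at most three atoms $x_i$, without increasing $\int V_{t+1}d\nu$. Let $q$ be a polynomial of degree at most two that agrees with $V_{t+1}$ at the $x_i$. Let $\Delta$ be the convex hull of the points $(x_i,x_i^2)$. The set $\Gamma=\mathcal D\cap L^{-1}(\Delta)$ is convex and contains $(m,n)$. It is compact because $\mathrm E[A_t^2]>0$.

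We claim that all extreme points of $\Gamma$ lie on the parabola $\partial\mathcal D$. An extreme point in the interior of $\mathcal D$ would be an extreme point of $L^{-1}(\Delta)$. Then $L$ is invertible, since otherwise $L^{-1}(\Delta)$ is a union of lines. So $L$ maps the point to an extreme point of $\Delta$, which lies on $\partial\mathcal D$. But an invertible $L$ is an open map, and it sends the interior of $\mathcal D$ into the interior of $\mathcal D$. This contradiction proves the claim.

Hence $(m,n)$ is a finite convex combination $\sum_j\lambda_j(z_j,z_j^2)$ of points of $\Gamma$. For each $j$ there is a law $\nu_j$ on the atoms $x_i$ with moments $L(z_j,z_j^2)$. The laws $\sum_j\lambda_j\nu_j$ and $\nu$ have the same first two moments. Therefore
$$\Phi_{C_t}(\zeta)\le\sum_j\lambda_jC_t(z_j)\le\sum_j\lambda_j\int q\,d\nu_j=\int q\,d\nu=\int V_{t+1}\,d\nu .$$
Taking the infimum over $\nu$ proves the lemma. □

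Now let $(\zeta_t)$ be feasible for (7). An element of $\mathcal K^-$ with $w>0$ is the moment vector of an atom at $m/w\le0$ plus a vector $(0,0,n')$ with $n'\ge0$. By (B.2), $\Phi_{V_{t+1}}$ thus vanishes on $\mathcal K^-$. Lemma B.2, (B.2) and $V_{t+1}\le C_{t+1}$ give
$$\Phi_{C_t}(\zeta_t)\le\Phi_{V_{t+1}}(L_t\zeta_t)\le\Phi_{V_{t+1}}(\zeta_{t+1})\le\Phi_{C_{t+1}}(\zeta_{t+1}).$$
The only law with moments $\zeta_0$ is the atom at $s_0$. So $V_0(s_0)=\Phi_{C_0}(\zeta_0)\le\Phi_{C_T}(\zeta_T)=w_T$.

Finally we construct a market forward in time. At each of the finitely many positive values $s$ of $s_t$, choose a finitely supported law of $A_ts+D_t$ that attains $C_t(s)$ within $\varepsilon$. Lift it to a conditional law of $R_t$ by Lemma B.1. The resulting market lies in $\mathcal P_c$, and
$$\mathrm P(\tau>T)=\mathrm E[V_T(s_T)]\le V_0(s_0)+T\varepsilon\le w_T+T\varepsilon .$$
Letting $\varepsilon\to0$ proves the theorem.

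## Appendix C. The proof of Theorem 5.1

Given any strategy and $\varepsilon>0$, we construct a market in $\mathcal P_i$, a deterministic history $\bar R_0,\bar R_1,\dots$, and numbers $y_t,\tilde p_t$. Start from $y_0=s_0$. Suppose that the history up to $\bar R_{t-1}$ has led to the surplus $y_t>0$. Let $u$ be the portfolio that the strategy then chooses, and let $X=X_t(y_t,u)$ have mean $m$ and variance $\sigma^2$. If $m>0$, put
$$y_{t+1}=\mathrm E[X^2]/m,\qquad\tilde p_t=m/y_{t+1}.\tag{C.1}$$
The law of $R_t$ is chosen as follows.

(a) Let $m>0$ and $\sigma>0$. Let $Z$ equal $y_{t+1}$ with probability $\tilde p_t$, and $0$ otherwise. Define $R_t$ by (B.1), with $\xi$ replaced by $\mathbf 1_{\{Z=0\}}\,\xi/\sqrt{1-\tilde p_t}$. It has the required moments, and $X=Z$. On $\{Z>0\}$ it takes a single value, which we call $\bar R_t$.

(b) Let $\sigma=0$ or $m\le0$. Let $R_t=\bar R_t:=\mathrm E[R_t]$ with probability $1-\varepsilon$. On the remaining *exceptional* event, add an independent centred vector with covariance $\Sigma_t/\varepsilon$.

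If $m\le0$ occurs, we complete the market with arbitrary independent returns having the given moments. Then $\mathrm P(\tau\le T)\ge1-T\varepsilon$, so the strategy is infeasible. Otherwise the whole *path* $y$ is defined and does not depend on $\varepsilon$. Put $\tilde w_t=\prod_{j<t}\tilde p_j$.

**Lemma C.1.** *If the path is defined, then $\sup_{\mathcal P_i}\mathrm P(\tau\le t)\ge1-\tilde w_t$ for every $t$, and*
$$\inf_{\mathcal P_i}\{\mathrm E[s_T]-\omega\mathrm{Var}(s_T)\}\le\tilde w_Ty_T-\omega\tilde w_T(1-\tilde w_T)y_T^2 .$$

**Proof.** Let $\eta\le T\varepsilon$ be the probability that some exceptional event occurs. Given that none occurs, $s_t$ equals $y_t$ with probability $\tilde w_t$, and $0$ otherwise. Letting $\varepsilon\to0$ gives the first claim.

Let $m_0=\tilde w_Ty_T$ and $v_0=\tilde w_T(1-\tilde w_T)y_T^2$. We may assume that $\mathrm E[s_T^2]<\infty$. Let $m_0+d$ be the mean of $s_T$ given that some exceptional event occurs, with $d=0$ if $\eta=0$. By the law of total variance,
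$$\mathrm E[s_T]-\omega\mathrm{Var}(s_T)\le m_0+\eta d-\omega(1-\eta)(v_0+\eta d^2)\le m_0-\omega(1-\eta)v_0+\frac{\eta}{4\omega(1-\eta)} .$$
Letting $\varepsilon\to0$ gives the second claim. □

**Lemma C.2.** *Suppose that the strategy is affine, that its path is defined, and that $\mathrm E[D_t^2]\le y_{t+1}\mathrm E[D_t]$ for $1\le t\le T-1$. Let $q$ be a concave polynomial of degree at most two with $q(0)=0$ and $q(y_t)\ge0$. Then $\mathrm E[q(s_t)]\ge\tilde w_t\,q(y_t)$ in every market of $\mathcal P_c$.*

**Proof.** We use induction on time. Take such a polynomial at time $t+1$. It has the form $q(s)=\lambda s-\nu s^2$ with $\nu\ge0$ and $\lambda\ge\nu y_{t+1}$. In particular $q(\max\{x,0\})\ge q(x)$.

The function $F(s)=\mathrm E[q(A_ts+D_t)]$ is concave and of degree at most two. By (C.1), $F(y_t)=\tilde p_t\,q(y_{t+1})$. For $t=0$ this proves the claim at time $1$.

For $t\ge1$ the hypothesis gives $\mathrm E[D_t]\ge0$ and $F(0)=\lambda\mathrm E[D_t]-\nu\mathrm E[D_t^2]\ge0$. Put
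$$\tilde q(s)=F(s)-F(0)(1-s/y_t)^2 .$$
Then $\tilde q$ is concave, $\tilde q\le F$, $\tilde q(0)=0$ and $\tilde q(y_t)=\tilde p_t\,q(y_{t+1})\ge0$. Both on $\{s_t>0\}$ and on $\{s_t=0\}$,
$$\mathrm E[q(s_{t+1})\mid R_0,\dots,R_{t-1}]\ge\tilde q(s_t).$$
The induction hypothesis applied to $\tilde q$ completes the proof. □

We can now prove the three statements.

(i) Take a feasible strategy and its path $y$. At time $t$, decompose orthogonally
$$X=X_t(y_t,\pi_t(y_t,\gamma))+r_t'h,\qquad\text{where }\mathrm E[r_t'h]=0 .$$
Then $\mathrm E[X]=e_t(y_t)+\chi_t\gamma$ and
$$n_t(y_t)+\chi_t\gamma^2\le\mathrm E[X^2]=y_{t+1}\,(e_t(y_t)+\chi_t\gamma).$$
So (8) has real roots and $\gamma\le\gamma_t(y_t,y_{t+1})$. This gives $\tilde p_t\le p_t(y_t,y_{t+1})$. By Lemma C.1, $w_t\ge\tilde w_t\ge1-\alpha_t$, so $y$ is feasible for $(\mathrm A)$. The function $w\mapsto wy_T-\omega w(1-w)y_T^2$ increases on $[1/2,1]$. By Lemma C.1 again, the objective value of the strategy is at most $J(y)$.

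(ii) By (8) and (C.1), the path of strategy (9) is $y$, and $\tilde w_t=w_t$. Here $D_t=X_t(0,\pi_t(0,\kappa_t/2))$. The definition of $\kappa_t$ gives
$$\mathrm E[D_t]=\sqrt{e_t(0)^2+\chi_tn_t(0)}\ge0,\qquad\mathrm E[D_t^2]=\kappa_t\,\mathrm E[D_t].$$
So Lemma C.2 applies. The choice $q(s)=1-(1-s/y_t)^2\le\mathbf 1_{\{s>0\}}$ yields $\mathrm P(\tau>t)\ge w_t$ in every market.

Next let $m=w_Ty_T$ and $q(s)=(1+2\omega m)s-\omega s^2$. Since $w_T\ge1/2$, we have $q(y_T)\ge0$. Hence in every market
$$\mathrm E[s_T]-\omega\mathrm{Var}(s_T)\ge\mathrm E[s_T]-\omega\mathrm E[(s_T-m)^2]=\mathrm E[q(s_T)]-\omega m^2\ge w_Tq(y_T)-\omega m^2=J(y).$$
By Lemma C.1, these bounds are sharp already on $\mathcal P_i$.

(iii) Let $y$ be feasible and $p=p_t(y_t,y_{t+1})$. Then $p\ge w_{t+1}\ge1-\alpha\ge1/2$. By (8), the variable $X_t(y_t,\pi_t(y_t,\gamma_t(y_t,y_{t+1})))$ has variance $p(1-p)y_{t+1}^2$. Therefore, for $1\le t\le T-1$,
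$$\alpha(1-\alpha)\kappa_t^2\le\beta_t^2\le p(1-p)\,y_{t+1}^2\le\alpha(1-\alpha)\,y_{t+1}^2,$$
and so $y_{t+1}\ge\kappa_t$. The remaining assertions follow from (i) and (ii).

## References

[1] A.D. Roy, Safety first and the holding of assets, Econometrica 20 (1952) 431–449.

[2] D. Li, W.L. Ng, Optimal dynamic portfolio selection: multiperiod mean–variance formulation, Math. Finance 10 (2000) 387–406.

[3] S.S. Zhu, D. Li, S.Y. Wang, Risk control over bankruptcy in dynamic portfolio selection: a generalized mean–variance formulation, IEEE Trans. Autom. Control 49 (2004) 447–457.

[4] S.Z. Wei, Z.X. Ye, Multi-period optimization portfolio with bankruptcy control in stochastic market, Appl. Math. Comput. 186 (2007) 414–425.

[5] C. Li, Z. Li, Multi-period portfolio optimization for asset–liability management with bankrupt control, Appl. Math. Comput. 218 (2012) 11196–11208.

[6] X. Cui, X. Li, D. Li, Unified framework of mean-field formulations for optimal multi-period mean–variance portfolio selection, IEEE Trans. Autom. Control 59 (2014) 1833–1844.

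[7] X. Wu, X. Li, Z. Li, A mean-field formulation for multi-period asset–liability mean–variance portfolio selection with probability constraints, J. Ind. Manage. Optim. 14 (2018) 249–265.

[8] X. Li, X. Wu, H. Yao, Multi-period asset–liability management with cash flows and probability constraints: a mean-field formulation approach, J. Oper. Res. Soc., doi:10.1080/01605682.2019.1610207.

[9] V.C. Pestien, W.D. Sudderth, Continuous-time red and black: how to control a diffusion to a goal, Math. Oper. Res. 10 (1985) 599–611.

[10] S. Browne, Optimal investment policies for a firm with a random risk process: exponential utility and minimizing the probability of ruin, Math. Oper. Res. 20 (1995) 937–958.

[11] N. Bäuerle, E. Bayraktar, A note on applications of stochastic ordering to control problems in insurance and finance, arXiv:1210.3800.

[12] E. Bayraktar, Y. Zhang, Minimizing the probability of lifetime ruin under ambiguity aversion, SIAM J. Control Optim. 53 (2015) 58–90.

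[13] A.W. Marshall, A one-sided analog of Kolmogorov's inequality, Ann. Math. Stat. 31 (1960) 483–487.

[14] L.E. Dubins, L.J. Savage, A Tchebycheff-like inequality for stochastic processes, Proc. Natl. Acad. Sci. USA 53 (1965) 274–275.

[15] B. Hajek, A maximal inequality for supermartingales, Electron. Commun. Probab. 19 (2014), arXiv:0911.4444.

[16] L. Vandenberghe, S. Boyd, K. Comanor, Generalized Chebyshev bounds via semidefinite programming, SIAM Rev. 49 (2007) 52–64.

[17] S. Zymler, D. Kuhn, B. Rustem, Distributionally robust joint chance constraints with second-order moment information, Math. Program. 137 (2013) 167–198.

[18] M. Fochesato, H. Wang, A. Papachristodoulou, P. Goulart, Synthesis of safety certificates for discrete-time uncertain systems via convex optimization, arXiv:2505.08559.

[19] J. Miller, M. Tacchi, D. Henrion, M. Sznaier, Unsafe probabilities and risk contours for stochastic processes using convex optimization, arXiv:2401.00815.

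[20] R. Loureiro, T. Cunis, Worst-case probability bounds for finite-horizon safety under moment uncertainty, arXiv:2608.20121.

[21] P. Ivanisvili, N.N. Osipov, D.M. Stolyarov, V.I. Vasyunin, P.B. Zatitskiy, Bellman function for extremal problems in BMO, Trans. Amer. Math. Soc. 368 (2016) 3415–3468.

[22] I. Popescu, Robust mean–covariance solutions for stochastic optimization, Oper. Res. 55 (2007) 98–112.

[23] J.F. Sturm, S. Zhang, On cones of nonnegative quadratic functions, Math. Oper. Res. 28 (2003) 246–267.

[24] P.E. Protter, Stochastic Integration and Differential Equations, second ed., Springer, Berlin, 2004.
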